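\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\re}{\operatorname{Re}}

\title{The number of steps in the semidefinite programming hierarchy
for weighted packing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Laat and Vallentin extended Lasserre's hierarchy to compact
topological packing graphs. If the independence number is $\alpha$,
their hierarchy is exact after $\alpha$ steps, with or without vertex
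weights. We study how far this number can be lowered for weighted
problems. We show that there are weighted finite graphs of independence
number at most $\alpha$ which need at least $0.505\,\alpha-100$ steps;
the best earlier examples need about $\alpha/2$. We also show that, for
an absolute constant $c>0$ and all large $\alpha$, at most
$(1-c)\alpha$ steps are needed for any compact topological packing
graph with continuous nonnegative weights. For finite graphs this
improves Laurent's bound on the Lasserre rank of the stable set
polytope by a constant factor.
\end{abstract}

\section{Introduction}

\subsection{Weighted packing problems}

When objects of several sizes are packed into a container, one usually
maximizes the volume they fill rather than their number. Such a problem
is described by a graph $G=(V,E)$ and a weight function
$w\colon V\to\R_{\geq0}$. The vertices are the placements of a single
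object, edges join placements which overlap, and packings are
independent sets. We write $\alpha(G)$ for the supremum of the sizes of
the independent sets $S$, and $\alpha_w(G)$ for the supremum of their
weights $w(S)=\sum_{x\in S}w(x)$.

Following de Laat and Vallentin \cite{LV}, we call $G$ a \emph{compact
topological packing graph} if $V$ is a compact Hausdorff space in which
every finite clique has an open neighborhood that is a clique. Finite
graphs are examples, and so are the graphs of spherical cap packings
with finitely many cap sizes. Weights are always assumed to be
continuous and nonnegative.

\subsection{The hierarchy with weights}

Let $I_t$ be the compact space of independent sets with at most $t$
vertices, topologized as in \cite[Section 2]{LV}. For a function $K$ on
$I_t\times I_t$ and $S\in I_{2t}$ put
\[
A_tK(S)=\sum_{J,J'\in I_t:\,J\cup J'=S}K(J,J').
\]
The \emph{$t$-th step} of the hierarchy is
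\[
\las_t(G,w)=\sup\int_V w(x)\,d\lambda(\{x\}).
\]
Here $\lambda$ ranges over the positive Radon measures on $I_{2t}$ with
$\lambda(\{\emptyset\})=1$ and $\lambda(A_tK)\geq0$ for all continuous
positive definite kernels $K$ on $I_t$. For finite graphs this is the
hierarchy of Lasserre \cite{Las} with nonnegativity constraints. The
numbers $\las_t(G,w)$ are nonincreasing in $t$, and by
\cite[Proposition 1]{LV} they equal $\alpha_w(G)$ for $t\geq\alpha(G)$.

\subsection{The number of steps}

For an infinite graph one cannot measure convergence in terms of the
number of vertices. So we ask for the best guarantee which depends on
the independence number alone.

\begin{definition}
Let $\rho(a)$ be the least $t\geq1$ such that $\las_t(G,w)=\alpha_w(G)$
for all compact topological packing graphs $G$ with $\alpha(G)\leq a$
and all weights $w$.
\end{definition}

The result just quoted says $\rho(a)\leq a$. In
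Sections~\ref{sec:symmetric}--\ref{sec:lower} we show that the factor
in front of $a$ cannot be brought down to one half:

\begin{theorem}\label{thm:lower}
For every integer $k\geq1$ there is a finite graph $G$ with
$\alpha(G)\leq200k+1$, and there are nonnegative rational weights $w$,
such that
\[
\las_{101k}(G,w)>\alpha_w(G).
\]
Hence $\rho(a)\geq0.505\,a-100$ for all $a$.
\end{theorem}

These examples can be realized by packings of unit balls in a
high-dimensional simplex, with an affine function of the center as the
weight; see Corollary~\ref{cor:simplex}. They are obtained by a
compactness argument, which gives no estimate for the size of the graph
or of the gap.

The idea of the proof is as follows. An exact dual solution gives a
vector valued polynomial whose squared length is the slack
$\alpha_w(G)-w(S)$. If there are very many optimal sets, then vanishing
on all of them forces this polynomial to be a sum of terms each of
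which depends on a few individual weights and on the total weight of
about half of $S$. For generic weights most of these terms are
orthogonal. When many weights coincide, exponentially many terms become
equal. The length cannot be right in both situations.

In Section~\ref{sec:upper} we show that the factor $1$ is not optimal
either:

\begin{theorem}\label{thm:upper}
Let $c=10^{-10}$. For all sufficiently large $a$ we have
$\rho(a)\leq(1-c)a$.
\end{theorem}

This follows from a statement in which no graph appears. Let
$\Omega_{N,m}$ be the family of subsets of $[N]=\{1,\ldots,N\}$ with at
most $m$ elements. A function on $\Omega_{N,m}$ has \emph{degree at
most $t$} if it is a linear combination of the functions
$S\mapsto1_{J\subseteq S}$ with $|J|\leq t$.

\begin{theorem}\label{thm:sos}
Let $c=10^{-10}$. There is an $m_0$ such that for all $m\geq m_0$, all
$N$, and all real functions $\ell$ of degree at most $1$ on
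$\Omega_{N,m}$, the function $|\ell|$ is a sum of squares of real
functions of degree at most $(1-c)m$.
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\frac12<\liminf_{a\to\infty}\frac{\rho(a)}{a}\leq
\limsup_{a\to\infty}\frac{\rho(a)}{a}<1.
\]
We have not optimized the constants, and we do not determine the
asymptotic value of $\rho(a)/a$.

\subsection{Bounds in the literature}

Laurent \cite{Lau} proved that step $\alpha(G)$ describes the stable
set polytope of a finite graph; see Gouveia, Parrilo, and Thomas
\cite{GPT} for the formulation with theta bodies. The bound $\alpha(G)$
is the one given in recent accounts \cite{Bek,VL}, and we know of no
earlier improvement that holds for all weights. Theorem~\ref{thm:sos}
shows more generally that, for large $m$, every set of $0/1$ vectors
with at most $m$ ones has theta rank at most $(1-c)m$. Bounds in terms
of the number of variables, such as that of Fawzi, Saunderson, and
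Parrilo \cite{FSP}, give no information on $\rho$.

The strongest lower bounds we know from the literature come from
matchings in odd complete graphs. Grigoriev \cite{Gri} showed that
these need linearly many steps, and the number is about $\alpha/2$; see
Worah \cite{Wor} and Kurpisz, Lepp\"anen, and Mastrolilli \cite{KLM}.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
& \bf Earlier work & \bf This paper\\
\midrule
Lower bound for $\rho(a)$ & about $a/2$ \cite{Gri,Wor} & $0.505\,a-100$\\
Upper bound for $\rho(a)$ & $a$ \cite{Lau,LV} & $(1-c)a$, for large $a$\\
\bottomrule
\end{tabular}
\end{center}

Two elementary observations about finite graphs explain why it is hard
to get past one half. We give them only for orientation and claim no
novelty for them. First, the formula
\begin{equation}\label{eq:helix}
|x|=\frac1{2\pi}\int_\R|1-e^{i\omega x}|^2\,\frac{d\omega}{\omega^2},
\end{equation}
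familiar from the work of von Neumann and Schoenberg \cite{NS}, shows
that step $t$ is exact for all weights if $V$ splits into two parts
$V_1,V_2$ of independence number at most $t$. Indeed, every function of
$S\cap V_1$ or of $S\cap V_2$ then has degree at most $t$ on
independent sets. Second, constant weights do not give examples: If
$2t>\alpha$, the polynomial
$(\alpha-x)\bigl(1-\binom{x-\alpha+2t-1}{2t-1}\bigr)$ of degree $2t$ is
nonnegative on $\R$, hence a sum of squares, and it equals $\alpha-x$
on $\{0,\ldots,\alpha\}$.

\section{Symmetric solutions of the dual hierarchy}\label{sec:symmetric}

In this section and the next two we fix integers $m>t\geq1$, put
$r=m-t$, and assume:
\begin{itemize}
\item[(E)] $\las_t(G,w)=\alpha_w(G)$ for all finite graphs with
$\alpha(G)\leq m+1$ and all nonnegative rational weights.
\end{itemize}
For $m=200k$ and $t=101k$ this will lead to a contradiction.

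\subsection{A universal kernel}

Call a finite graph with nonnegative rational weights
\emph{admissible} if $\alpha(G)\leq m+1$ and $\alpha_w(G)\leq1$. A
\emph{certificate} for it is a positive semidefinite matrix $K$,
indexed by $I_t$, with
\[
K(\emptyset,\emptyset)\leq1,\qquad A_tK(\{x\})\leq-w(x)\ \ (x\in V),
\qquad A_tK(S)\leq0\ \ (S\in I_{2t},\ |S|\geq2).
\]
The moments of the uniform distribution on independent sets are
strictly feasible for $\las_t(G,w)$. So by (E) and semidefinite
programming duality, every admissible graph has a certificate.

Given a certificate, write $K(J,J')=\langle v_J,v_{J'}\rangle$, and for
an independent set $S$ put $v(S)=\sum_{J\subseteq S,\,|J|\leq t}v_J$.
Then
\begin{equation}\label{eq:slack}
\|v(S)\|^2=\sum_{T\subseteq S,\,|T|\leq2t}A_tK(T)\leq1-w(S).
\end{equation}
M\"obius inversion gives $\|v_J\|\leq2^t$ for all $J\in I_t$.

To make certificates symmetric we use the following theorem of
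Hodkinson and Otto \cite{HO}; see also \cite[Theorem 1.1]{HKN}. We
state it for the structure with one binary relation for nonadjacency
and one unary relation for each weight. Isomorphisms preserve weights.

\begin{quote}
Every finite weighted graph $G$ is an induced subgraph of a finite
weighted graph $G'$ with two properties. Every isomorphism between
induced subgraphs of $G$ extends to an automorphism of $G'$, and every
independent set of $G'$ is mapped into $G$ by some automorphism of
$G'$.
\end{quote}

\begin{lemma}\label{lem:universal}
Certificates can be chosen for all admissible graphs simultaneously in
such a way that $K(J,J')$ depends only on the three multisets of
weights of $J\cap J'$, $J\setminus J'$, and $J'\setminus J$. For these
certificates $\|v(S)\|^2=1-w(S)$ holds for all independent sets with
$|S|\leq m$.
\end{lemma}

\begin{proof}
By the \emph{shape} of $(J,J')$ we mean the isomorphism class of the
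weighted graph induced on $J\cup J'$ with the two subsets marked. If
$G$ is admissible, then so is $G'$. Averaging a certificate for $G'$
over all automorphisms and restricting it to $G$ gives a certificate
for $G$ whose entries depend only on shapes. There are countably many
admissible graphs, and any finitely many are induced subgraphs of their
complete join, which is admissible. The entries of certificates are
bounded by $4^t$. So a diagonal argument gives one function $K$ of
shapes which is a certificate for every admissible graph.

We show that $K(J,J')$ does not change when all missing edges between
$B=J\setminus J'$ and $J'\setminus J$ are added. This proves the first
statement. Form a graph from $J'$ and copies $B_1,\ldots,B_{2N}$ of
$B$. Join each $B_i$ to $J'$ as $B$ is joined to $J'$, and for $i>N$
add all edges from $B_i$ to $J'\setminus J$. Join distinct copies
completely. An independent set meets at most one copy, so this graph is
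admissible. Let $b_i$ be the vector of $(J\cap J')\cup B_i$. The inner
products $\langle b_i,b_l\rangle$ with $i\neq l$ are all equal, so the
$N$ vectors $b_i-b_{N+i}$ are pairwise orthogonal. Their average
therefore has norm at most $2^{t+1}/\sqrt N$. Its inner product with
$v_{J'}$ is the difference of the two values of $K$ that we are
comparing. Now let $N\to\infty$.

For the second statement, add to $S$ a vertex of weight $1-w(S)$ and no
edges. This gives an admissible graph $S^+$ of weight $1$. The right
hand side of \eqref{eq:slack} vanishes for $S^+$, so all inequalities
in the definition of a certificate are tight on $S^+$. Hence equality
holds in \eqref{eq:slack} for $S$.
\end{proof}

The middle step is a standard argument for invariant kernels on highly
symmetric structures; compare Tsankov \cite{Tsa}.

\subsection{From kernels to functions of the weights}

For $n\in\Q^m$ and $L\subseteq[m]$ let $n_L$ be the restriction of $n$
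to $L$, let $s_L(n)=\sum_{u\in L}n_u$, and let $s=s_{[m]}$. Put
\[
X_+=\{n\in\Q^m:s(n)\geq0\},\qquad
Z_L=\{h\in\Q^m:\operatorname{supp}h\subseteq L,\ s(h)=0\}.
\]
We write $e_u$ for the unit vectors, $\tau_hF(n)=F(n+h)$, and
$\Delta_h=\tau_h-1$.

\begin{definition}
Let $\Lcal$ be a family of nonempty subsets of $[m]$. A function $F$
from $X_+$ to a real Hilbert space has \emph{type $\Lcal$} if
$\|F(n)\|^2\leq Cs(n)$ for some constant $C$, and
\[
\Big(\prod_{L\in\Lcal}\Delta_{h_L}\Big)F=0
\quad\text{whenever $h_L\in X_+$ and $\operatorname{supp}h_L\subseteq L$
for all $L\in\Lcal$.}
\]
For the empty family this means $F=0$.
\end{definition}

Let $\Lcal_R$ be the family of $r$-element subsets of $[m]\setminus R$.

\begin{proposition}\label{prop:functions}
There are Hilbert space valued functions $F_R$ on $X_+$, one for each
$R\subseteq[m]$, such that
\begin{enumerate}
\item[(a)] $\sum_R\|F_R(n)\|^2=s(n)$,
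\item[(b)] $F_R$ is invariant under permutations of the coordinates
outside $R$,
\item[(c)] $F_R$ has type $\Lcal_R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a rational $\epsilon>0$, and for now consider only those $n\in X_+$
for which all numbers $1/m-\epsilon n_u$ are nonnegative. We say that
an independent set $\{x_1,\ldots,x_m\}$ \emph{represents} $n$ if
$w(x_u)=1/m-\epsilon n_u$. Its weight is then $1-\epsilon s(n)$.

Suppose $n_T=n'_T$. Take sets $S=\{x_u\}$ and $S'=\{x'_u\}$ which
represent $n$ and $n'$, with $x_u=x'_u$ for $u\in T$ and with no other
common vertices. They lie in an admissible graph, for instance the one
joining $S\setminus S'$ completely to $S'\setminus S$. By
Lemma~\ref{lem:universal} the number
\[
\kappa_T(n,n')=\epsilon^{-1}\langle v(S),v(S')\rangle
=\epsilon^{-1}\sum_{\substack{J,J'\subseteq[m]\\|J|,|J'|\leq t}}
K(\{x_u:u\in J\},\{x'_u:u\in J'\})
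\]
does not depend on the graph. Define
\[
\Gamma_R(n,n')=\sum_{T\subseteq R}(-1)^{|R\setminus T|}\kappa_T(n,n')
\quad\text{if } n_R=n'_R,
\]
and $\Gamma_R(n,n')=0$ otherwise. We check four properties.

\medskip
\textsl{Normalization:} By M\"obius inversion and
Lemma~\ref{lem:universal},
$\sum_R\Gamma_R(n,n)=\kappa_{[m]}(n,n)=s(n)$.

\medskip
\textsl{Symmetry:} Permuting the coordinates of $n$ outside $R$ only
renumbers the vertices of $S$, so it does not change $\Gamma_R(n,n')$.

\medskip
\textsl{Degree:} The $(J,J')$-term of $\kappa_T$ depends on $n$ only
through $n_J$, and on $T$ only through $T\cap J\cap J'$. So in
$\Gamma_R$ the terms with $R\not\subseteq J$ cancel. Hence
$\Gamma_R(\cdot,n')$ is a sum of functions of $n_J$ with $R\subseteq J$
and $|J|\leq t$. Each of these is independent of the coordinates in
some $L\in\Lcal_R$. So $\Gamma_R(\cdot,n')$ satisfies the difference
equations of type $\Lcal_R$ wherever all their terms are defined.

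\medskip
\textsl{Positivity:} It suffices to consider finitely many points
$n^1,\ldots,n^q$ which agree on $R$. For each $u\in R$ take two
adjacent vertices $x_u^+,x_u^-$ of weight $1/m-\epsilon n^1_u$. For
$l\leq q$ and $i\leq N$ take an independent set $B_{l,i}$ with weights
$1/m-\epsilon n^l_u$, $u\notin R$. Join distinct sets $B_{l,i}$
completely, and add no further edges. Every independent set lies in one
of the sets
\[
S_{\sigma,l,i}=\{x_u^{\sigma_u}:u\in R\}\cup B_{l,i},
\qquad\sigma\in\{\pm1\}^R,
\]
and $S_{\sigma,l,i}$ represents $n^l$. So the graph is admissible. As
$N\to\infty$, the Gram matrix of the $q$ vectors
\[
\frac1N\sum_{i=1}^N\sum_{\sigma}\Big(\prod_{u\in R}\sigma_u\Big)
v(S_{\sigma,l,i})
\]
tends to $2^{|R|}\epsilon\,(\Gamma_R(n^l,n^{l'}))_{l,l'}$. Thus
$\Gamma_R$ is a positive semidefinite kernel.

\medskip
It follows that $\Gamma_R(n,n')^2\leq s(n)s(n')$. Hence along some
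sequence $\epsilon\to0$ the kernels converge pointwise on the countable
set $X_+\times X_+$. The limits keep all four properties. Writing them
as $\langle F_R(n),F_R(n')\rangle$ gives the functions $F_R$.
\end{proof}

\section{Functions which vanish on a hyperplane}\label{sec:hyperplane}

A function of type $\Lcal$ vanishes where $s=0$ and grows slowly away
from this hyperplane. We show that this restricts its form on
\[
X=\{n\in\Q^m:s(n)=1\}.
\]
Translations by $Z_{[m]}$ preserve the type. Moreover, if $F$ has type
$\Lcal$ and $h\in Z_L$ with $L\in\Lcal$, then $\Delta_hF$ has type
$\Lcal\setminus\{L\}$.

\begin{lemma}\label{lem:intersecting}
If any two members of $\Lcal$ intersect, then every function $F$ of
type $\Lcal$ is zero.
\end{lemma}

\begin{proof}
We use induction on $|\Lcal|$, the empty family being trivial. By the
induction hypothesis $\Delta_hF=0$ for all $h\in Z_L$ and $L\in\Lcal$.
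Since the members of $\Lcal$ intersect, these groups generate $Z_U$,
where $U=\bigcup\Lcal$. So $F$ is $Z_U$-invariant.

Fix $u\in U$ and a rational $a>0$. On $Z_U$-invariant functions the
operators $\Delta_{ae_{u'}}$ with $u'\in U$ all coincide, so
$\Delta_{ae_u}^{|\Lcal|}F=0$. If $s(n)=0$, then $F(n+iae_u)$ is
therefore a polynomial in $i=0,1,2,\ldots$ of norm $O(\sqrt i)$. It is
constant, and so $F(n+ae_u)=F(n)=0$. Every point with $s>0$ has the
form $n+ae_u$.
\end{proof}

The second half of the next proof is the usual way to decompose a
bounded function into periodic ones; see Laczkovich and R\'ev\'esz
\cite{LR}. It uses the fact that every abelian group has a translation
invariant mean on its bounded functions.

\begin{lemma}\label{lem:decomposition}
If $F$ has type $\Lcal$, then $F|_X=\sum f_{L,L'}$, where the sum is
over the ordered pairs of disjoint members of $\Lcal$, and where
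$f_{L,L'}$ is bounded and invariant under $Z_L+Z_{L'}$.
\end{lemma}

\begin{proof}
Let $Y_1,\ldots,Y_q$ be the groups $Z_L+Z_{L'}$ belonging to these
pairs. We claim that
\begin{equation}\label{eq:differences}
\Delta_{h_1}\cdots\Delta_{h_q}F=0\qquad\text{for all }h_i\in Y_i.
\end{equation}
Expand every factor by $\Delta_{h+h'}=\Delta_h+\tau_h\Delta_{h'}$, with
$h\in Z_L$ and $h'\in Z_{L'}$. Each resulting term has a type which is
obtained from $\Lcal$ by deleting at least one member of every disjoint
pair. By Lemma~\ref{lem:intersecting} the term is zero.

Now let $f=F|_X$, which is bounded. Let $f_1(n)$ be the invariant mean
of $h\mapsto f(n+h)$ over $Y_1$, taken in the weak sense. Then $f_1$ is
bounded and $Y_1$-invariant. Taking the mean over $h_1$ in
\eqref{eq:differences} gives
$\Delta_{h_2}\cdots\Delta_{h_q}(f-f_1)=0$. Repeating this with $f-f_1$
and $Y_2$, and so on, we arrive at $f-f_1-\cdots-f_q=0$.
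\end{proof}

From now on $F=\bigoplus_RF_R$ is the direct sum of the functions in
Proposition~\ref{prop:functions}, and $f=F|_X$. So $F$ has type
$\Lcal_\emptyset$, and $\|f(n)\|=1$ for all $n\in X$.

\begin{proposition}\label{prop:form}
Suppose $j=m-2r\geq0$. There are bounded functions $\phi_J$ such that
\[
f=\sum_{J\subseteq[m],\,|J|=j}f_J,\qquad
f_J(n)=\sum_{L\subseteq[m]\setminus J,\,|L|=r}\phi_J(n_J,s_L(n)).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:decomposition} to $F_R$. A function on $X$ which
is invariant under $Z_L+Z_{L'}$ is a function of $(n_J,s_L(n))$, where
$J=[m]\setminus(L\cup L')$. Here $J\supseteq R$. By
Proposition~\ref{prop:functions}(b) we may average the decomposition
over the permutations of $[m]\setminus R$. Those which fix $J$
pointwise act transitively on the pairs $(L,L')$ belonging to $J$. So
after averaging, the function of $(n_J,s_L(n))$ is the same for all
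these pairs. Now take the direct sum over $R$.
\end{proof}

\section{A lower bound; Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In this section
\[
m=200k,\qquad t=101k,\qquad r=99k,\qquad j=2k,\qquad p=11k.
\]

\subsection{An orthogonal decomposition}

The abelian group $Z_{[m]}\times\Q^p$ acts simply transitively on
$X\times\Q^p$, whose points we write as $(n,h)$. Fix an invariant mean.
For two bounded functions on $X\times\Q^p$ with values in the target
space of $F$, take the mean of their pointwise inner product. Dividing
out null vectors and completing gives a Hilbert space $\Hcal$ on which
translations act as commuting orthogonal operators. We view $f$ as a
unit vector of $\Hcal$ which does not depend on $h$.

Let $P_U$ be the orthogonal projection onto the vectors fixed by $Z_U$,
and let $P_*$ be the one onto the vectors fixed by $\Q^p$. These
projections commute with all translations and with each other.

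\begin{lemma}\label{lem:large}
If $|U|>t$, then $P_Uf=0$.
\end{lemma}

\begin{proof}
Fix $u\in U$ and put $g_i(n)=F(n+(i-1)e_u)$ for $n\in X$ and $i\geq0$.
Then $g_0=0$, $g_1=f$, and $\|g_i\|=\sqrt i$. Every
$L\in\Lcal_\emptyset$ contains some $u_L\in U$. Expand the equation
$\prod_L\Delta_{e_{u_L}}F=0$ at the point $n+(i-1)e_u$. A term in which
$d$ of the vectors $e_{u_L}$ are added is a $Z_U$-translate of
$g_{i+d}$, so its image under $P_U$ is $P_Ug_{i+d}$. Thus a finite
difference of the sequence $P_Ug_i$ vanishes. The sequence is a
polynomial in $i$ of norm at most $\sqrt i$, hence zero.
\end{proof}

For a partition $\pi$ of $[m]$ let $\Pi_\pi$ be the product of the
operators $P_{\{u,u'\}}$ for $u,u'$ in the same class and
$1-P_{\{u,u'\}}$ for $u,u'$ in different classes. A vector fixed by
$Z_{\{u,u'\}}$ and $Z_{\{u',u''\}}$ is fixed by $Z_{\{u,u''\}}$.
Therefore the $\Pi_\pi$ are mutually orthogonal projections with sum
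$1$.

Suppose $\Pi_\pi f\neq0$. Each term in Proposition~\ref{prop:form} is
invariant under $Z_L+Z_{L'}$ for two disjoint $r$-sets. So there are
two such sets each of which lies within a class of $\pi$. By
Lemma~\ref{lem:large} and $2r>t$, these two classes are different. Let
$\Pi_{U,U'}$ be the sum of the $\Pi_\pi$ for which $U$ and $U'$ are
classes of $\pi$. We have shown
\begin{equation}\label{eq:mass}
1\leq\sum_{U,U'}\|\Pi_{U,U'}f\|^2,
\end{equation}
where the sum is over disjoint sets $U,U'$ of size at least $r$.

\subsection{Making weights equal}

We bound each term of \eqref{eq:mass} by evaluating $f$ at points with
many equal coordinates. The last step uses the symmetrization argument
of Minsky and Papert \cite{MP}.

\begin{lemma}\label{lem:small}
If $U$ and $U'$ are disjoint and of size at least $r$, then
$\|\Pi_{U,U'}f\|\leq2^{-111k}$.
\end{lemma}

\begin{proof}
Put $\Pi=\Pi_{U,U'}P_*$. Then $\Pi f=\Pi_{U,U'}f$, and
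\begin{equation}\label{eq:kill}
\Pi g=0\quad\text{if $P_*g$ is fixed by $Z_{\{u,u'\}}$ for some
$u\in U$ and $u'\in U'$.}
\end{equation}
This applies in particular when $g$ itself is fixed by such a group.

Since $r=9p$, we can choose disjoint $9$-element sets
$B_1,\ldots,B_p\subseteq U$ and $B'_1,\ldots,B'_p\subseteq U'$. Put
$C_i=B_i\cup B'_i$, and mark elements $b_i\in B_i$ and $b'_i\in B'_i$.
For $D\subseteq[p]$ and $(n,h)\in X\times\Q^p$ define $n^D$ by changing
$n$ on every block $C_i$ with $i\in D$ as follows:
\[
n^D_{b_i}=s_{B_i}(n)-8h_i,\qquad n^D_{b'_i}=s_{B'_i}(n)-8h_i,\qquad
n^D_u=h_i\ \text{ for the other }u\in C_i.
\]
Then $n^D\in X$. Write $f^D(n,h)=f(n^D)$ and $f_J^D(n,h)=f_J(n^D)$, so
that $\|f^D\|=1$. We claim that, with $\gamma=\binom{16}{8}=12870$,
\begin{equation}\label{eq:gain}
\Pi f_J^{D\cup\{i\}}=\gamma\,\Pi f_J^D
\qquad\text{if } i\notin D\text{ and }J\cap C_i=\emptyset.
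\end{equation}

To prove this, write each set $L$ in the definition of $f_J$ as
$L_0\cup T$, where $T=L\cap C_i$ and $L_0=L\setminus C_i$. The
corresponding terms of $f_J^D$ and of $f_J^{D\cup\{i\}}$ both have the
form
\[
\phi_J\big(n^D_J,\;s_{L_0}(n^D)+\Sigma\big),
\]
and only $\Sigma$ depends on $h_i$ or on the coordinates of $n$ in
$C_i$.

In $f_J^D$ we have $\Sigma=s_T(n)$. Unless $T$ is $B_i$ or $B'_i$,
there are $u\in B_i$ and $u'\in B'_i$ which are both in $T$ or both
outside $T$, and then \eqref{eq:kill} applies. So only two terms remain
for each $L_0$ of size $r-9$, with $\Sigma=s_{B_i}(n)$ and
$\Sigma=s_{B'_i}(n)$.

In $f_J^{D\cup\{i\}}$ we have
\[
\Sigma=|T|h_i+1_{b_i\in T}\,(s_{B_i}(n)-9h_i)
+1_{b'_i\in T}\,(s_{B'_i}(n)-9h_i).
\]
If $T$ contains both marked elements or neither, the term is fixed by
$Z_{\{b_i,b'_i\}}$, and \eqref{eq:kill} applies. Suppose $T$ contains
$b_i$ but not $b'_i$. Then $\Sigma=s_{B_i}(n)+(|T|-9)h_i$. For every
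$a\in\Q$ the term is unchanged if we add $a$ to $h_i$ and subtract
$(|T|-9)a(e_{b_i}-e_{b'_i})$ from $n$. If $|T|\neq9$, its image under
$P_*$ is therefore fixed by $Z_{\{b_i,b'_i\}}$, and \eqref{eq:kill}
applies again. There remain $\gamma$ sets $T$ of size $9$, all with
$\Sigma=s_{B_i}(n)$. In the same way the sets containing $b'_i$ but not
$b_i$ leave $\gamma$ terms with $\Sigma=s_{B'_i}(n)$. This proves
\eqref{eq:gain}.

By \eqref{eq:gain}, the vector $\gamma^{-|D|}\Pi f_J^D$ depends on at
most $j$ of the indicators $1_{i\in D}$. Hence $\gamma^{-|D|}\Pi f^D$
is a multilinear polynomial of degree at most $j$ in these indicators.
A product of $l$ distinct indicators has average
$\binom dl/\binom pl$ over the sets $D$ of size $d$. So the average
$q(d)$ of $\gamma^{-|D|}\Pi f^D$ over these sets is an $\Hcal$-valued
polynomial in $d$ of degree at most $j$. It satisfies $q(0)=\Pi f$ and
$\|q(d)\|\leq\gamma^{-d}$ for $d=0,\ldots,p$.

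Interpolate $q$ at $p,p-1,\ldots,p-j$. At $0$, the Lagrange polynomial
of the node $p-i$ has absolute value at most $\binom pj\binom ji$. Thus
\[
\|\Pi f\|\leq\binom pj\sum_{i=0}^j\binom ji\gamma^{-(p-i)}
\leq2^p\gamma^{-p}(1+\gamma)^j
=\Big(\frac{2^{11}\cdot12871^2}{12870^{11}}\Big)^k\leq2^{-111k},
\]
where we used $12870>2^{13.6}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume (E). A pair $(U,U')$ in \eqref{eq:mass} misses at most $j$
elements of $[m]$, so the number of pairs is at most
\[
2^m\sum_{i\leq j}\binom mi\leq2^m(em/j)^j
=2^{200k}(100e)^{2k}\leq2^{217k}.
\]
Now \eqref{eq:mass} and Lemma~\ref{lem:small} give $1\leq2^{-5k}$. So
(E) is false, which is the first statement. For the second take
$k=\lfloor(a-1)/200\rfloor$; the case $a\leq200$ is trivial.
\end{proof}

\subsection{Balls in a simplex}

\begin{corollary}\label{cor:simplex}
For every $k\geq1$ there is a Euclidean simplex with the following
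property. Let $G$ be the graph of packings of unit balls in this
simplex. Then $\alpha(G)\leq200k+1$, and there is an affine function
$w$, nonnegative on the possible centers, with
$\las_{101k}(G,w)>\alpha_w(G)$.
\end{corollary}

\begin{proof}
Let $(G_0,w)$ be given by Theorem~\ref{thm:lower}, and let $A$ be the
adjacency matrix of $G_0$. For small $\epsilon>0$ choose linearly
independent vectors with Gram matrix $2I+\epsilon A$. Two of them are
at distance $2$ if the vertices are nonadjacent, and at a smaller
distance otherwise. Their convex hull $V$ is the set of centers of the
unit balls contained in a larger simplex in the affine hull of $V$.
Extend $w$ affinely.

By strict convexity of the squared norm, two points of $V$ at distance
at least $2$ are both vertices of $V$. So every independent set of $G$
is a singleton or an independent set of $G_0$, and $\alpha$ and
$\alpha_w$ are unchanged. Every feasible solution for $G_0$ is a
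finitely supported feasible measure for $G$.
\end{proof}

\section{An upper bound; Proofs of Theorems~\ref{thm:upper}
and~\ref{thm:sos}}\label{sec:upper}

This section is independent of the previous three. We put
$\Omega=\Omega_{N,m}$, $r=\lceil10^{-10}m\rceil$, and $t=m-r$.

\subsection{Reduction to an approximation problem}

For $g\colon[N]\to\C$ write $g^S=\prod_{u\in S}g(u)$. For a complex
function $\Psi$ on $\Omega$, let $\|\Psi\|$ be the infimum of the total
variations of the complex measures $\mu$ on the polydisc
$\{g:|g|\leq1\}$ with $\Psi(S)=\int g^S\,d\mu(g)$.

Let $z\colon[N]\to\C$ be \emph{unimodular}, that is, $|z|=1$. Call a
function $Q$ on $\Omega$ \emph{good} (for $z$) if both $Q$ and $z^SQ$
have degree at most $t$.

\begin{proposition}\label{prop:approx}
Let $m$ be larger than a suitable absolute constant. For all unimodular
$z$ and $g$ there are good functions $Q_R,Q'_R$, indexed by
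$R\in\Omega$, such that each of
\[
\sum_RQ_R\overline{Q'_R}-g^S,\qquad\sum_R|Q_R|^2-1,\qquad
\sum_R|Q'_R|^2-1
\]
has norm at most $1/4$.
\end{proposition}

We first show that this approximate statement gives an exact one.

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Since $\Omega$ is finite, the sums of squares of functions of degree at
most $t$ form a closed cone. So it suffices to prove
$\Lambda(|\ell|)\geq0$ for every real linear functional $\Lambda$ which
is nonnegative on this cone. Extend $\Lambda$ complex linearly. We have
$e^{i\omega\ell(S)}=\zeta z^S$ with $|\zeta|=1$ and $z$ unimodular. By
\eqref{eq:helix} it suffices to show $\Lambda'(1)\geq0$, where
\[
\Lambda'(\Psi)=\Lambda\big(|1-\zeta z^S|^2\,\Psi\big).
\]
If $Q$ is good, then $(1-\zeta z^S)Q$ has degree at most $t$. So
$\Lambda'(Q\overline{Q'})$ is a positive semidefinite Hermitian form on
the space of good functions.

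Let $M$ be the maximum of $|\Lambda'(g^S)|$ over the polydisc. By the
maximum principle it is attained at a unimodular $g$, and we have
$|\Lambda'(\Psi)|\leq M\|\Psi\|$ for all $\Psi$. Applying
Proposition~\ref{prop:approx} to this $g$ gives
\[
\frac{3M}4\leq\Big|\sum_R\Lambda'(Q_R\overline{Q'_R})\Big|
\leq\frac12\sum_R\Lambda'\big(|Q_R|^2+|Q'_R|^2\big)
\leq\Lambda'(1)+\frac M4.
\]
Hence $\Lambda'(1)\geq M/2\geq0$.
\end{proof}

\subsection{Construction of good functions}

\begin{lemma}\label{lem:phase}
Let $q_1,\ldots,q_4$ be unimodular functions on a finite probability
space. There is a unimodular function $\chi$ with
$|\mathbb{E}\,\chi q_i|\geq4^{-4}$ for $i=1,\ldots,4$.
\end{lemma}

\begin{proof}
First take $\chi=\frac14\sum_l\zeta_l\overline{q_l}$, with the
$\zeta_l$ independent and uniform on the unit circle. The coefficient
of $\zeta_i$ in $\mathbb{E}\,\chi q_i$ is $1/4$. By Jensen's formula
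the average of $\log|\mathbb{E}\,\chi q_i|$ is at least $\log(1/4)$. So
some $\chi$ with $|\chi|\leq1$ satisfies
$\prod_i|\mathbb{E}\,\chi q_i|\geq4^{-4}$. By the maximum principle we
may take $\chi$ unimodular. Since each factor is at most $1$, each is
at least $4^{-4}$.
\end{proof}

In the following proof $R$ plays the role of a random half of $S$. From
this sample we choose a phase $\chi$ which has a nonzero mean on the
rest of $S$. A product of factors with nonzero mean loses little when
its terms of highest degree are removed.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Put $\beta=2^{-10}$, $\eta=\beta/36$, and $\delta=\beta/720$. Add a
symbol $0$ to $[N]$, with $z(0)=g(0)=1$. Let $\sigma(0)=1$ and
$\sigma(u)=2^{-1/2}$ for $u\in[N]$, and put
\[
q_1=1,\qquad q_2=z,\qquad q_3=\bar g,\qquad q_4=z\bar g.
\]
Partition $[N]$ into classes $1,\ldots,k_0$, on each of which every
$q_i$ varies by at most $\eta$. We can do this with $k_0$ bounded by an
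absolute constant. The symbol $0$ forms class $0$. Let $\sigma_l$ and
$q_{i,l}$ be the values of $\sigma$ and $q_i$ at a fixed representative
of class $l$.

\medskip
\textsl{Choice of phases:} Let $R\in\Omega$ have $y_l$ elements in
class $l\geq1$, and put $y_0=\max(m-2|R|,0)$. Then
$\sum_{l\geq0}y_l/\sigma_l\geq m/2$. By Lemma~\ref{lem:phase} there is
a unimodular $\chi$, with a constant value $\chi_l$ on class $l$, such
that the numbers
\[
a_i=\sum_{l\geq0}\frac{y_l}{\sigma_l}\,\chi_lq_{i,l}
\qquad\text{satisfy}\qquad|a_i|\geq2\beta m.
\]
Put $\theta_i=a_i/|a_i|$. We make these choices so that they depend on
$R$ only through $y=(y_1,\ldots,y_{k_0})$.

\medskip
\textsl{Definition:} For $R\subseteq S\in\Omega$ let $S_R$ be the list
of length $m-|R|$ which consists of the elements of $S\setminus R$ and
of $m-|S|$ copies of $0$. Define polynomials in $X_1,\ldots,X_4$ by
\begin{align*}
\Phi_R(S)&=1_{R\subseteq S}\,2^{-|R|/2}\prod_{u\in S_R}
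\big(\sigma\chi+\delta\theta_1(X_1-1)+\delta\theta_2(X_2-1)\bar z\big)(u),\\
\Phi'_R(S)&=1_{R\subseteq S}\,2^{-|R|/2}\,\bar g^R\prod_{u\in S_R}
\big(\sigma\chi\bar g+\delta\theta_3(X_3-1)+\delta\theta_4(X_4-1)\bar z\big)(u).
\end{align*}
Since $\sum_{R\subseteq S}2^{-|S|}=1$, at $X=(1,1,1,1)$ we have
\begin{equation}\label{eq:exact}
\sum_R\Phi_R\overline{\Phi'_R}=g^S,\qquad
\sum_R|\Phi_R|^2=\sum_R|\Phi'_R|^2=1.
\end{equation}
Let $Q_R$ be the sum of the coefficients of those monomials of $\Phi_R$
in which both $X_1$ and $X_2$ have exponent at least $r$. Define $Q'_R$
from $\Phi'_R$ in the same way.

\medskip
\textsl{Goodness:} In each factor of $\Phi_R$ the coefficient of $X_1$
does not depend on $u$. So the coefficient of $X_1^i$ in the product is
a multiple of the elementary symmetric polynomial of order $m-|R|-i$ in
the values of some function on $S_R$. This has degree at most
$m-|R|-i$ in $S$, because the number $m-|S|$ of copies of $0$ has
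degree $1$. The factor $1_{R\subseteq S}$ adds $|R|$ to the degree.
Hence $Q_R$ has degree at most $m-r$. After multiplication by
$z^S=z^R\prod_{u\in S_R}z(u)$, it is the coefficient of $X_2$ in each
factor that does not depend on $u$. So $z^SQ_R$ also has degree at most
$m-r$. The same argument applies to $Q'_R$.

\medskip
\textsl{The error as an integral:} By Cauchy's formula, the sum of the
coefficients of $X^i$, $i\geq r$, in a polynomial $\varphi$ equals
$\varphi(1)+\int\varphi\,d\mu$, where $\mu$ is a fixed measure on the
circle $|X|=1/2$ of total variation at most $2^r$. Apply this in all
four variables and use \eqref{eq:exact}. We find that
$\sum_RQ_R\overline{Q'_R}-g^S$ is an integral of the functions
\[
\Psi_X=\sum_R\Phi_R\overline{\Phi'_R}
\]
against a measure of total variation at most $(1+2^r)^4$. In this
integral each $X_i$ is $1$ or has modulus $1/2$, and at least one has
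modulus $1/2$. We fix such an $X$ and estimate $\|\Psi_X\|$.

\medskip
\textsl{The estimate:} Write $\Psi_X=\sum_{x,y}\Psi_{x,y}$, where $y$
and $x$ record the numbers of elements of $R$ and of $S\setminus R$ in
the classes $1,\ldots,k_0$. There are at most $(m+1)^{2k_0}$ terms. Fix
one, and put $x_0=m-\sum_{l\geq1}(x_l+y_l)\geq0$. Let $\xi(u)$ be the
factor of $\Phi_R$ at $u$ times the conjugate of the factor of
$\Phi'_R$ at $u$. Then $\Psi_{x,y}(S)$ is $\xi(0)^{x_0}$ times the
coefficient of $\prod_{l\geq1}Y_l^{y_l}W_l^{x_l}$ in
\begin{equation}\label{eq:generating}
\prod_{u\in S}\big(Y_{l(u)}\,g(u)/2+W_{l(u)}\,\xi(u)\big),
\end{equation}
where $l(u)$ is the class of $u$.

The two factors in $\xi(u)$ have modulus $\sigma(u)|1+\zeta|$, where
$\zeta$ is the sum of
$\delta(X_i-1)\theta_i\overline{\chi(u)q_i(u)}/\sigma(u)$ over $i=1,2$
and over $i=3,4$, respectively. We have $|\zeta|^2\leq18\delta^2$ and
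$|1+\zeta|\leq\exp(\re\zeta+|\zeta|^2/2)$. So on class $l$,
\[
|\xi(u)|\leq\sigma_l^2e^{E_l},\qquad
E_l=\delta b_l+9\delta\eta+18\delta^2,\qquad
b_l=\frac1{\sigma_l}\sum_{i=1}^4
\re\big((X_i-1)\theta_i\overline{\chi_lq_{i,l}}\big),
\]
and $|b_l|\leq9$. Extract the coefficient in \eqref{eq:generating} by
Cauchy's formula on the circles
\[
|Y_l|=\frac{2y_l}{x_l+y_l},\qquad|W_l|=\frac{2x_l}{x_l+y_l}\,e^{-E_l},
\]
where variables with exponent zero are set to zero. On these circles
every factor of \eqref{eq:generating} has modulus at most $1$, so
\eqref{eq:generating} has norm at most $1$. Omitting factors with
exponent zero, we get
\[
\|\Psi_{x,y}\|\leq\exp\Big(\sum_{l\geq0}x_lE_l\Big)
\prod_{l\geq1}\Big(\frac{x_l+y_l}{2x_l}\Big)^{x_l}
\Big(\frac{x_l+y_l}{2y_l}\Big)^{y_l}.
\]

Let $d=\sum_{l\geq1}|x_l-y_l|$. By Pinsker's inequality the $l$-th
factor of the product is at most $\exp(-(x_l-y_l)^2/(2x_l+2y_l))$. By
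the Cauchy--Schwarz inequality the product is then at most
$\exp(-d^2/(2m))$. Furthermore $|x_0-y_0|\leq d$, and so
\[
\sum_{l\geq0}x_lb_l\leq18d+\sum_{l\geq0}y_lb_l
=18d+\sum_{i=1}^4(\re X_i-1)|a_i|\leq18d-\beta m.
\]
Since $\sum_{l\geq0}x_l\leq m$ and $18\delta d-d^2/(2m)\leq162\delta^2m$,
it follows that
\[
\|\Psi_{x,y}\|\leq\exp\big(m(180\delta^2+9\delta\eta-\delta\beta)\big)
=\exp(-\beta^2m/1440).
\]
Altogether,
\[
\Big\|\sum_RQ_R\overline{Q'_R}-g^S\Big\|
\leq(1+2^r)^4(m+1)^{2k_0}e^{-\beta^2m/1440}.
\]
This tends to zero uniformly in $N$, $z$, and $g$, because
$\beta^2/1440>6\cdot10^{-10}>4\cdot10^{-10}\log2$.

For the other two sums in the proposition we use two copies of $\Phi_R$
or of $\Phi'_R$, with separate variables. The estimate is the same,
with the data $(q_i,\theta_i,a_i)$ taken for $i=1,2,1,2$ or for
$i=3,4,3,4$, and with $1$ in place of $g(u)$ in \eqref{eq:generating}.
\end{proof}

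\subsection{Infinite graphs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha(G)\leq m$, with $m$ large, and let $\lambda$ be feasible
for $\las_t(G,w)$. Since $2t\geq m$, the space $I_{2t}$ contains all
independent sets. Fix $\epsilon>0$. By compactness and Urysohn's lemma
there are continuous functions $\psi_1,\ldots,\psi_N\colon V\to[0,1]$
such that the sets $U_i=\{\psi_i>0\}$ are nonempty cliques which cover
$V$, and such that $w$ varies by at most $\epsilon$ on each of them.
Let $\iota(x)$ be the least $i$ with $x\in U_i$. The map $\iota$ is
injective on every independent set.

The indicator of $\{\iota=i\}$ is the pointwise limit of
$\psi_i^{1/n}\prod_{l<i}(1-\psi_l^{1/n})$. On independent sets the
cardinality and the maps $S\mapsto\sum_{x\in S}\psi(x)$, with $\psi$
continuous, are continuous; see \cite[Lemma 2]{LV} and its proof. So
for $A\in\Omega$ the function
\[
1_{\iota(S)=A}=1_{|S|=|A|}\prod_{i\in A}\sum_{x\in S}1_{\iota(x)=i}
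\]
is a pointwise limit of a bounded sequence of continuous functions.

The functions $1_{A\subseteq\,\cdot}$ with $A\in\Omega$ form a basis of
the functions on $\Omega$. Define a linear functional by
\[
\Lambda(1_{A\subseteq\,\cdot})=\lambda(\{S:\iota(S)=A\}).
\]
For a real function $q=\sum_{|A|\leq t}q_A1_{A\subseteq\,\cdot}$ put
$K(J,J')=q_{\iota(J)}q_{\iota(J')}$. Then $A_tK(S)$ is the coefficient
of $q^2$ at $\iota(S)$, so $\Lambda(q^2)=\lambda(A_tK)$. This is
nonnegative by dominated convergence, because $K$ is a bounded
pointwise limit of continuous positive definite kernels.

Let $w_i=\inf_{U_i}w$ and $\ell(A)=\alpha_w(G)-\sum_{i\in A}w_i$. If
$S$ is independent, then $\ell=|\ell|$ on all subsets of $\iota(S)$, so
$\ell$ and $|\ell|$ have the same coefficient at $\iota(S)$. Hence
$\Lambda(\ell)=\Lambda(|\ell|)$, which is nonnegative by
Theorem~\ref{thm:sos}. This gives
\[
\int_V(w(x)-\epsilon)\,d\lambda(\{x\})
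\leq\int_Vw_{\iota(x)}\,d\lambda(\{x\})\leq\alpha_w(G).
\]
Letting $\epsilon\to0$ shows $\las_t(G,w)=\alpha_w(G)$, where
$t\leq(1-c)m$.
\end{proof}

\end{document}
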